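\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\relu}{\operatorname{ReLU}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\mc}{\operatorname{mc}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\BPP}{\mathrm{BPP}}
\newcommand{\ZPP}{\mathrm{ZPP}}

\title{Random Parameter Noise Makes Exact ReLU Verification Hard\\ Without Adversarial Weights}
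\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exact verification of a ReLU network whose parameters receive independent Gaussian noise and are then rounded and clipped. The input box and output threshold are fixed before the noise is drawn. Soltanalian constructed base networks that stay hard in this model at noise level $2^{-11}$ unless $\NP\subseteq\BPP$. We show that neither the special weights nor the small noise is needed.

On an explicit one-hidden-layer architecture with $m$ units, \emph{every} choice of base parameters in $[-1,1]$ is hard at every noise level between $40/\sqrt{\ln m}$ and $1$. This includes networks that are trivial to verify before the perturbation. For each polynomial-time computable choice of base parameters, a smoothed-polynomial exact verifier exists if and only if $\NP=\ZPP$. The lower limit on the noise is optimal up to a constant factor. For fully connected networks of any fixed depth and polynomially related widths, at any fixed noise level, no verifier is smoothed-polynomial on even a constant fraction of the base networks unless $\NP\subseteq\BPP$. In both results the hard instance is selected by the input box. Finally, if adversarial weights are allowed, hardness on the unit box holds at every fixed noise level with fan-in two.
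\end{abstract}

\section{Introduction}

An exact verifier receives a network, a box of inputs and a threshold, and must decide whether the output exceeds the threshold somewhere on the box. For ReLU networks this question is NP-complete, already with one hidden layer \citep{katz2017,salzer2021,froese2025}. The hardness proofs write a formula or a graph into the weights.

Smoothed analysis \citep{spielman2004} asks how much of this difficulty is left after the data are randomly perturbed. \citet{soltanalian2026} gave the strongest answer known to us. He encoded a gap version of E3SAT in a network whose verification margin exceeds the combined effect of Gaussian noise of standard deviation $2^{-11}$ on its parameters. Hence no exact verifier has polynomial smoothed running time at all base networks, unless $\NP\subseteq\BPP$.

That theorem exhibits one family of hard base networks at one small noise level. It is consistent with the existence of a verifier that is smoothed-polynomial at nearly all base networks, or at all simple ones, or at all of them once the noise is larger. We rule out these three possibilities in the same model.

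\paragraph{The step beyond robust gap reductions.}
If the weights are not ours to choose, there may be no hard instance in the base network to preserve. We therefore analyze the distribution of the perturbed network directly. We choose a box on which its maximum concentrates around an NP-hard quantity. The box may depend on the base network, but never on the realized noise.

\paragraph{What is established.}
\begin{enumerate}[leftmargin=1.55em,itemsep=2pt,topsep=3pt]
\item \textbf{Every base network on an explicit architecture.} The independence number of a graph can be read from the perturbed maximum, whatever the base parameters are (Theorem~\ref{thm:every}). The success of the reduction can be checked efficiently, so the complexity assumption weakens to $\NP\ne\ZPP$. This assumption is also necessary.

\item \textbf{Matching limits.} The theorem needs noise of order at least $1/\sqrt{\ln m}$ and inputs of fan-out two. Below either limit there are easy base networks (Proposition~\ref{prop:sharp}).

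\item \textbf{Almost every fully connected base network.} At each fixed depth and noise level, a smoothed guarantee for any constant fraction of the base networks implies $\NP\subseteq\BPP$ (Theorem~\ref{thm:dense}). No average-case assumption is used.

\item \textbf{The unit box at every fixed noise level.} Soltanalian's instances have linear size, unit box and fan-in three. We obtain linear size, unit box and fan-in two for every fixed $\sigma\le1$, assuming only $\NP\ne\ZPP$ (Theorem~\ref{thm:unit}).
\end{enumerate}

\section{Model and main results}\label{sec:model}

We use the model of \citet{soltanalian2026}. An architecture is a feedforward graph with $n$ inputs, ReLU hidden units and one affine output. Its $P$ parameter slots are its edge weights and biases, and $s$ is the number of nodes plus slots. A parameter vector $\theta$ defines a function $g_\theta$. For a box $X$ and a threshold $\tau$, the instance $(\theta,X,\tau)$ is \emph{unsafe} if $\max_Xg_\theta>\tau$, and \emph{safe} otherwise.

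All data are rational. Let $B$ be the largest encoding length of a parameter, box endpoint or threshold, and let $h=2^{-B}\le\sigma\le1$. Each base parameter $q$ is replaced by
\begin{equation}
\wt q=\Pi_{[-2,2]}\Bigl(h\operatorname{round}\bigl((q+\sigma Z_q)/h\bigr)\Bigr),
\label{eq:noise}
\end{equation}
where $\Pi$ is clipping and the $Z_q$ are independent standard Gaussians. A slot is perturbed even if its base value is zero. Under the convention that deletes zero edges, the results apply to base networks whose edge weights are all nonzero.

An \emph{exact verifier} $A$ may be randomized, but its answer is always correct. We say that $A$ \emph{meets the bound $Q$ at $(\theta,\sigma)$} if its expected bit-running time on $(\wt\theta,X,\tau)$ is at most $Q(s,B,1/\sigma)$ for every box $X\subseteq[-1,1]^n$ and threshold $\tau$ with $2^{-B}\le\sigma$.

Let $\cH_m$ be the following architecture. It has one hidden layer of $m$ units, all joined to the output. For each set $S$ of one or two hidden units, it has $m$ inputs joined exactly to the units in $S$. Thus $s=\Theta(m^3)$ and every input has fan-out at most two. Write $\alpha(G)$ for the independence number of a graph $G$.

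\begin{theorem}[Hardness at every base network]\label{thm:every}
Let $m$ be sufficiently large, let $\sigma\in[40/\sqrt{\ln m},1]$ be rational, and let $\theta\in[-1,1]^P$ be any rational parameter vector on $\cH_m$. Let $G$ be a graph on at most $m^{1/200}$ vertices with all degrees in $\{1,2,3\}$, and let $r$ be an integer. From $(\theta,\sigma,G,r)$ one can compute, in deterministic polynomial time, a box $X\subseteq[-1,1]^n$ and a threshold $\tau$ such that
\[
\PP\bigl\{(\wt\theta,X,\tau)\text{ is unsafe}\iff\alpha(G)\ge r\bigr\}\ge1-1/m .
\]
Moreover, let $(\theta_m,\sigma_m)$, for all large $m$, be any such pairs with encoding length $\poly(m)$.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item If an exact verifier meets one polynomial bound at all these pairs, then $\NP\subseteq\mathrm{P/poly}$.
\item If the pairs are computable in time $\poly(m)$, then such a verifier exists if and only if $\NP=\ZPP$.
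\end{enumerate}
\end{theorem}

Every fixed noise level is covered once $m$ is large. Taking $\sigma_m=2^{-11}$ in (b) gives Soltanalian's implication with a weaker hypothesis and a stronger conclusion. One may also take $\theta_m=0$, or make all output weights $-1$. The base function is then zero or concave, so the hardness is created by the noise.

\begin{proposition}[Limits of Theorem~\ref{thm:every}]\label{prop:sharp}
Consider any architecture with one hidden layer of $m\ge2$ units. If every input has fan-out one, verification takes polynomial time. For arbitrary fan-out, one exact verifier meets a polynomial bound whenever all base output weights are $-1$ and $\sigma\le1/\sqrt{2\ln m}$.
\end{proposition}

For the next result, fix a depth $D\ge1$, a rational $\sigma\in(0,1]$, and a finite set $\cW=-\cW$ of rationals in $[-1,1]$ with a nonzero element. Examples are $\{-1,1\}$ and a symmetric fixed-point grid. Fix also widths $n_0,\dots,n_D\in[N,\poly(N)]$, computable from $N$ in time $\poly(N)$. We consider the fully connected architecture with $n_0$ inputs and hidden widths $n_1,\dots,n_D$.

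\begin{theorem}[Hardness at almost every fully connected base network]\label{thm:dense}
Suppose there are an exact verifier $A$, a polynomial $Q$ and a constant $c_\star>0$ such that, for all large $N$, $A$ meets the bound $Q$ at $(\theta,\sigma)$ for at least a $c_\star$ fraction of the vectors $\theta\in\cW^P$. Then $\NP\subseteq\BPP$.
\end{theorem}

\begin{theorem}[Hardness on the unit box]\label{thm:unit}
Fix any rational $\sigma\in(0,1]$. Consider base instances over $[0,1]^n$ with one hidden layer, hidden fan-in at most two, and parameters in $\{-1,0,1\}$. An exact verifier with polynomial expected running time under \eqref{eq:noise} exists for this class if and only if $\NP=\ZPP$. The reduction from gap MAX-CUT has linear size and $B=O(\log s)$.
\end{theorem}

Sections~\ref{sec:box}--\ref{sec:zpp} prove Theorem~\ref{thm:every} and Proposition~\ref{prop:sharp}. Section~\ref{sec:dense} proves Theorem~\ref{thm:dense}, and Appendix~\ref{app:unit} proves Theorem~\ref{thm:unit}.

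\paragraph{Conventions and standard tools.}
Let $\wh q=\Pi_{[-2,2]}(q+\sigma Z_q)$ be the unrounded perturbation. Then $|\wt q-\wh q|\le h/2$, and $\wt q=\wh q$ whenever $\wh q=\pm2$. We design every reduction from the law of $\wh\theta$, which does not depend on $B$. We then make $h$ small by choosing a threshold with a large denominator.

We use two concentration inequalities. Suppose a function of independent variables changes by at most $c_i$ when variable $i$ changes. The \emph{bounded differences inequality} says that it deviates from its mean by more than $t$ with probability at most $2\exp(-2t^2/\sum_ic_i^2)$ \citep{boucheron2013}. Next, take the product of two possibly dependent variables with sub-Gaussian norms at most $K_1$ and $K_2$. \emph{Bernstein's inequality} says that, for $t\le1$, the average of $n$ independent copies deviates from its mean by more than $tK_1K_2$ with probability at most $2e^{-\Omega(nt^2)}$ \citep[Sections 2.7--2.8]{vershynin2018}.

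\section{An independent-set embedding in the input box}\label{sec:box}

Write the network on $\cH_m$ as
\[
g(x)=a_0+\sum_{j=1}^ma_j\relu\Bigl(b_j+\sum_iw_{ji}x_i\Bigr).
\]
In this section and the next, $\PP$ and $\EE$ refer to the unrounded perturbed parameters. Implied constants are absolute.

Each vertex of $G$ will be represented by a large cloud of units. The box makes the best state of almost every unit independent of the states of the others. A few units in each cloud remain undecided. They earn a small reward for being active, and shared inputs penalize simultaneous activity in adjacent clouds. The main difficulty is that some undecided units have negative output weights and work against the maximization. Their reaction will be of third order in the density of undecided units, while the penalty is of second order.

\subsection{Scales and the law of one parameter}

Put
\[
M=\lfloor m^{1/200}\rfloor,\qquad K=M^{190},\qquad \epsilon=M^{-40},\qquad \lambda=M^{-44},\qquad \delta=M^{-90},\qquad \Gamma=\lambda K\epsilon=M^{106}.
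\]

\begin{lemma}\label{lem:law}
For each $q\in[-1,1]$, the variable $\wh q$ has atoms at $2$ and $-2$ with masses in $[1/M,1/2]$. On $(-2,2)$ it has a density with values in $[1/M,M]$.
\end{lemma}

\begin{proof}
Each atom has mass between $\PP\{Z\ge3/\sigma\}$ and $\PP\{Z\ge1\}$. The bound $\PP\{Z\ge x\}\ge\frac{x}{1+x^2}\frac{e^{-x^2/2}}{\sqrt{2\pi}}$ gives
\[
\PP\{Z\ge3/\sigma\}\ge0.1\,\sigma e^{-9/(2\sigma^2)}\ge e^{-7/\sigma^2}.
\]
The density lies between $e^{-9/(2\sigma^2)}/\sqrt{2\pi}\ge e^{-7/\sigma^2}$ and $1/\sigma\le e^{7/\sigma^2}$. Finally, $e^{7/\sigma^2}\le m^{7/1600}\le M$ for large $m$.
\end{proof}

Let $G=(V,E)$, so that $|V|\le M$. Choose disjoint clouds $C_v$ of $K$ hidden units each, and let $U=\bigcup_vC_v$. Then $|U|\le MK$. Write $j\sim l$ if $j$ and $l$ lie in the clouds of adjacent vertices. Each $j\in U$ has between $K$ and $3K$ neighbors. Every input not mentioned below is pinned to $0$.

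\subsection{Rare switches}

Call an input \emph{private} to $j$ if it is joined only to $j$. For $j\in U$ we pin several private inputs to $\pm1$, choosing each sign so that the input times its base weight is nonpositive. The \emph{offset} of $j$ is
\[
\beta_j=b_j+\sum_{i\text{ pinned}}w_{ji}x_i\in[-L_j,L_j],
\]
where $L_j$ is $2$ plus twice the number of its inputs pinned to $\pm1$.

Let $p_j^\pm=\PP\{\beta_j=\pm L_j\}$. With the bias alone, $p_j^-\ge1/M$ and $p_j^+\le Mp_j^-$. Each further input multiplies $p_j^-$ by a factor in $[1/M,1/2]$, and multiplies $p_j^+$ by a factor that is no larger. Add inputs until a factor-two estimate of $p_j^-$ first falls below $M^{-16}/2$. This takes $O(\log M)$ inputs and gives
\begin{equation}
M^{-18}\le p_j^-\le M^{-16},\qquad p_j^+\le M^{-15},\qquad L_j\le M .
\label{eq:rare}
\end{equation}
If all $L_j/2$ summands of $\beta_j$ equal $\pm2$, then $L_j-|\beta_j|$ is a multiple of $4$. Otherwise some summand lies in $(-2,2)$, where its density is at most $M$. Conditioning on the other summands and taking a union bound gives
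\begin{equation}
\PP\{L_j-|\beta_j|\in I\}\le M^2|I|\qquad\text{for every interval }I\subset(0,4).
\label{eq:anti}
\end{equation}

The undecided units will be those in
\[
\cP=\{j\in U:\beta_j=-L_j,\ a_j>0\},\qquad
\cN=\{j\in U:\beta_j=L_j,\ a_j<0\}.
\]
A \emph{switch} is a unit $j\in\cP$ with $a_j=2$. Let $\mu_v$ be the expected fraction of switches in $C_v$, and let $\epsilon_v=\epsilon/\mu_v$. By Lemma~\ref{lem:law} and \eqref{eq:rare},
\begin{equation}
\mu_v\ge M^{-19},\qquad \epsilon_v\le M^{-21}.
\label{eq:mu}
\end{equation}

\subsection{Calibrating the free intervals}

For $j\in U$, choose a set $I_j$ of $K$ further private inputs. For each unordered pair $j\sim l$, choose a set $I_{jl}$ of $K$ inputs shared by $j$ and $l$. Define the deterministic quantities
\[
\omega_j=\frac1K\sum_{i\in I_j}\EE|w_{ji}|\ge\frac1M,
\qquad
\phi_{jl}(t,t')=\frac1K\sum_{i\in I_{jl}}\EE|tw_{ji}+t'w_{li}|.
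\]
The calibration has two rounds. With $a^+=\max\{a,0\}$, first set
\[
F^0_j(t)=\frac1K\sum_{l\sim j}\EE\phi_{jl}(t,a_l^+),\qquad
\gamma_j^0=\frac{F_j^0(0)-F_j^0(2)}2,\qquad
f_j^0(t)=\gamma_j^0|t|+F_j^0(t).
\]
Let $\zeta_j$ minimize $f_j^0$ on $[-2,0]$, and define the \emph{reference state}
\[
t_j^\circ=
\begin{cases}
0,&j\in\cP,\\
\max\{a_j,\zeta_j\},&j\in\cN,\\
a_j^+,&\text{otherwise.}
\end{cases}
\]
The variable $t_j^\circ$ depends only on $(a_j,\beta_j)$. In the second round, for $j\in C_v$, set
\[
F_j(t)=\frac1K\sum_{l\sim j}\EE\phi_{jl}(t,t_l^\circ),\qquad
\gamma_j=\frac{\epsilon_v+F_j(0)-F_j(2)}2,\qquad
f_j(t)=\gamma_j|t|+F_j(t).
\]
Thus $f_j(2)-f_j(0)=\epsilon_v$.

The box $X$ gives each chosen input $i$ the interval $[-\varrho_i,\varrho_i]$, where
\begin{equation}
\varrho_i=\frac{L_j+\lambda\gamma_j}{K\omega_j}\quad(i\in I_j),
\qquad
\varrho_i=\frac{\lambda}{K^2}\quad(i\in I_{jl}).
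\label{eq:radii}
\end{equation}
By the next lemma $0<\varrho_i\le1$. We keep these real radii until Section~\ref{sec:zpp}. Recall that $F$ is $\kappa$-strongly convex if $F(t)-\kappa t^2/2$ is convex.

\begin{lemma}[Repulsion and curvature]\label{lem:shape}
The following hold for every base vector.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item The function $\phi_{jl}$ is convex and $2$-Lipschitz in each argument. The penalty
\[
J_{jl}(t,t')=\phi_{jl}(t,0)+\phi_{jl}(0,t')-\phi_{jl}(t,t')
\]
is nonnegative, vanishes when $tt'=0$, and satisfies $J_{jl}(2,2)\ge M^{-2}$.
\item The functions $F_j^0$ and $F_j$ are $6$-Lipschitz and $M^{-3}$-strongly convex on $[-2,2]$. In particular $|\gamma_j|\le7$.
\item The function $f_j-f_j^0$ is $O(M^{-15})$-Lipschitz.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), use $|w_{ji}|\le2$ and the triangle inequality. At $(t,t')=(2,2)$ the triangle inequality has slack $8$ on the event $w_{ji}=2$, $w_{li}=-2$, which has probability at least $M^{-2}$.

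For (ii), the Lipschitz bound follows because $j$ has at most $3K$ neighbors. Consider one term $\EE|tw_{ji}+t_l^\circ w_{li}|$. The event $\{w_{ji}=2,\ a_l=2,\ \beta_l\ne-L_l\}$ has probability at least $M^{-2}/2$, is independent of $w_{li}$, and forces $t_l^\circ=a_l^+=2$. Conditionally on it the term equals $2\EE|t+w_{li}|$, whose second derivative on $(-2,2)$ is at least $4/M$. Conditionally on its complement the term is convex. So each term is $2M^{-3}$-strongly convex, and the same holds with $a_l^+$ in place of $t_l^\circ$. The claim follows because $j$ has at least $K$ neighbors.

For (iii), \eqref{eq:rare} gives $\PP\{t_l^\circ\ne a_l^+\}\le2M^{-15}$. Hence $F_j-F_j^0$ is $O(M^{-15})$-Lipschitz, and $|\gamma_j-\gamma_j^0|=O(M^{-15})$ by \eqref{eq:mu}.
\end{proof}

\section{The maximum under perturbation}\label{sec:max}

\subsection{Regular parameter vectors}

Any vector in $[-2,2]^P$ determines offsets $\beta_j$, sets $\cP,\cN$ and a state $t^\circ$. The deterministic quantities of Section~\ref{sec:box} are kept fixed. Define
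\begin{align*}
\Psi(t)&=\sum_{j\in U}\bigl(\beta_jt_j+(L_j+\lambda\gamma_j)|t_j|\bigr)
+\frac\lambda K\sum_{\{j,l\}:\,j\sim l}\phi_{jl}(t_j,t_l),\\
Y&=a_0+\sum_{j\notin U}a_j\relu(b_j)+\Psi(t^\circ).
\end{align*}
Call $j\in U$ a \emph{near-switch} if $j\in\cP$ and $2-M^{-18}<a_j<2$. Call it \emph{borderline} if $0<L_j-|\beta_j|<20\lambda$.

The parameter vector is \emph{$c$-regular} if the following hold for all $j\in U$, all $l\sim j$ and all $t,t'\in[-2,2]$.
\begin{enumerate}[label=(R\arabic*),leftmargin=3em,itemsep=2pt,topsep=3pt]
\item The averages $\frac1K\sum_{i\in I_j}|w_{ji}|$ and $\frac1K\sum_{i\in I_{jl}}|tw_{ji}+t'w_{li}|$ are within $c\delta$ of $\omega_j$ and $\phi_{jl}(t,t')$, respectively.
\item The sum $\frac1K\sum_{l\sim j}\phi_{jl}(t,t_l^\circ)$ is within $c\delta$ of $F_j(t)$.
\item In each cloud, the fractions of switches, members of $\cP\cup\cN$, near-switches and borderline units are each within $c\delta$ of their expectations.
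\item $|Y-\EE Y|\le cM^{104}$.
\end{enumerate}
The first expectation in (R3) is $\mu_v$. By Lemma~\ref{lem:law}, \eqref{eq:rare} and \eqref{eq:anti}, the other three are at most
\begin{equation}
2M^{-15},\qquad M^{-33},\qquad 20M^{-42}.
\label{eq:fractions}
\end{equation}

\subsection{A deterministic formula for the maximum}

\begin{proposition}\label{prop:max}
Every $2$-regular parameter vector satisfies
\[
\max_{x\in X}g(x)=\EE Y+\Gamma\bigl(\alpha(G)+O(1/M)\bigr).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: eliminate the inputs.}
We have $a\relu(z)=\max_{t\in[0,a]}tz$ for $a\ge0$, and $a\relu(z)=\min_{t\in[a,0]}tz$ for $a<0$. Introduce such a variable $t_j$ for each $j\in U$. Let $t^+$ collect the maximizing variables and $t^-$ the minimizing ones. For fixed $t^+$, the objective is affine in each of $x$ and $t^-$, so the minimax theorem exchanges $\max_x$ and $\min_{t^-}$. Units outside $U$ see only zero inputs. Hence
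\[
\max_Xg=a_0+\sum_{j\notin U}a_j\relu(b_j)
+\max_{t^+}\min_{t^-}\Bigl[\sum_{j\in U}\beta_jt_j+\sum_{i\text{ free}}\varrho_i\Bigl|\sum_jt_jw_{ji}\Bigr|\Bigr].
\]
By \eqref{eq:radii} and (R1), the bracket equals $\Psi(t)+O(|U|M^2\delta)=\Psi(t)+O(M^{103})$. In view of (R4), it remains to prove
\begin{equation}
\max_{t^+}\min_{t^-}\Psi(t)=\Psi(t^\circ)+\Gamma\alpha(G)+O(\Gamma/M).
\label{eq:goal}
\end{equation}
Note that $\Gamma/M=\lambda KM^{-41}$.

\emph{Step 2: freeze the units outside $\cP\cup\cN$.}
Take such a unit $j$ with $a_j\ne0$. Whatever the other variables are, $\Psi$ has slope at least $L_j+\operatorname{sgn}(a_j)\beta_j-13\lambda$ as a function of $|t_j|$, by Lemma~\ref{lem:shape}. If $j$ is not borderline, this slope is positive. A maximizing variable then prefers $t_j=a_j$ and a minimizing variable prefers $t_j=0$. Both choices equal $a_j^+=t_j^\circ$.

If $j$ is borderline, the slope is at least $-13\lambda$. Replacing $t_j$ by $t_j^\circ$ then costs the player who controls it at most $26\lambda$, again for all values of the other variables. So fixing $t_j=t_j^\circ$ changes the max--min value by at most $26\lambda$. There are $O(KM^{-41})$ borderline units by (R3) and \eqref{eq:fractions}. We may therefore fix $t_j=t_j^\circ$ for all $j\notin\cP\cup\cN$, with total error $O(\Gamma/M)$.

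\emph{Step 3: freeze the units in $\cN$.}
For $j\in\cP\cup\cN$, the term $\beta_jt_j+L_j|t_j|$ vanishes on the range of $t_j$. Let $t$ agree with $t^\circ$ outside $\cP\cup\cN$, and let $j\in\cN$. As a function of $u=t_j$, the quantity $\Psi/\lambda$ equals a constant plus
\[
\gamma_j|u|+\frac1K\sum_{l\sim j}\phi_{jl}(u,t_l)=f_j^0(u)+e(u)+O(\delta).
\]
Here we used (R2), and
\[
e(u)=f_j(u)-f_j^0(u)+\frac1K\sum_{l\sim j,\ l\in\cP\cup\cN}\bigl(\phi_{jl}(u,t_l)-\phi_{jl}(u,t_l^\circ)\bigr).
\]
The function $e$ is $O(M^{-15})$-Lipschitz by Lemma~\ref{lem:shape}, (R3) and \eqref{eq:fractions}. On $[a_j,0]$, the function $f_j^0$ is $M^{-3}$-strongly convex and is minimized at $t_j^\circ$. Moving $u$ a distance $d$ from $t_j^\circ$ therefore changes $\Psi/\lambda$ by at least
\[
\tfrac12M^{-3}d^2-O(M^{-15})\,d-O(\delta)\ge-O(M^{-27}).
\]
For any fixed choice of the variables in $\cP$, move the variables in $\cN$ from their reference values to arbitrary values, one at a time. Since $|\cN|=O(KM^{-14})$, this lowers $\Psi$ by at most $O(\lambda KM^{-41})$. We may therefore also fix $t_j=t_j^\circ$ on $\cN$, with error $O(\Gamma/M)$.

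\emph{Step 4: maximize over $\cP$.}
Now $t$ differs from $t^\circ$ only on $\cP$, where $t^\circ=0$. Expanding $\Psi$ and applying (R2) gives
\begin{equation}
\frac{\Psi(t)-\Psi(t^\circ)}\lambda
=\sum_{j\in\cP}\bigl(f_j(t_j)-f_j(0)\bigr)
-\frac1K\sum_{\{j,l\}\subseteq\cP:\,j\sim l}J_{jl}(t_j,t_l)+O(MK\delta).
\label{eq:expand}
\end{equation}
For $j\in C_v$ and $u\in[0,2]$, strong convexity and $f_j(2)-f_j(0)=\epsilon_v$ give
\[
f_j(u)-f_j(0)\le\frac u2\bigl(\epsilon_v-M^{-3}(2-u)\bigr).
\]
By \eqref{eq:mu}, this is nonpositive when $u\le2-M^{-18}$ and is always at most $M^{-21}$. Thus the only units other than switches that can contribute positively are the near-switches. Their total contribution is $O(MK\cdot M^{-33}\cdot M^{-21})=O(KM^{-53})$.

Since $\Psi$ is convex in the remaining variables, some maximizer has $t_j\in\{0,a_j\}$ on $\cP$. Let $K\mu_v\xi_v$ be the number of switches in $C_v$ with $t_j=2$ at this maximizer. By (R3), $0\le\xi_v\le1+2M^{-71}$. Keep only the penalties between these switches. Since $J_{jl}(2,2)\ge M^{-2}$ and $M^{-2}\mu_v\mu_{v'}\ge\epsilon$, the right side of \eqref{eq:expand} is at most
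\[
K\epsilon\Bigl(\sum_{v\in V}\xi_v-\sum_{vv'\in E}\xi_v\xi_{v'}\Bigr)+O(KM^{-53}).
\]
The polynomial in parentheses is multilinear, so its maximum on $[0,1]^V$ is attained at the indicator of a set. Deleting one endpoint of each edge inside that set shows that the maximum is at most $\alpha(G)$. Allowing $\xi_v\le1+2M^{-71}$ adds $O(M^{-70})$. This proves the upper bound in \eqref{eq:goal}.

For the lower bound, take a maximum independent set. Put $t_j=2$ on all switches in its clouds and $t_j=0$ on the rest of $\cP$. All penalties vanish, and by (R3) each chosen cloud contributes $K(\mu_v+O(\delta))\epsilon_v=K\epsilon+O(K\delta)$ to \eqref{eq:expand}.
\end{proof}

\subsection{The perturbed vector is regular}

\begin{lemma}\label{lem:regular}
If $h\le m^{-4}$, then $\wt\theta$ is $1$-regular with probability at least $1-1/m$.
\end{lemma}

\begin{proof}
First consider $\wh\theta$. For fixed $t,t'$, each quantity in (R1)--(R3) is $1/K$ times a sum of at most $3K$ independent bounded variables, and is compared with its mean. It deviates by more than $\delta/4$ with probability $e^{-\Omega(K\delta^2)}=e^{-\Omega(M^{10})}$. These quantities are $O(1)$-Lipschitz in $(t,t')$. A union bound over the indices and a grid of polynomial size therefore gives (R1)--(R3) with $c=1/2$.

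The variable $Y$ is a function of $m+1=O(M^{200})$ independent items: $a_0$, the pairs $(a_j,\beta_j)$ for $j\in U$, and the pairs $(a_j,b_j)$ for $j\notin U$. Changing one item changes $Y$ by $O(M)$. By bounded differences, (R4) holds with $c=1/2$ except with probability $e^{-\Omega(M^6)}$.

Now round. Each $\beta_j$ moves by at most $Mh$, and does not move if $|\beta_j|=L_j$. The membership of $j$ in $\cP$, in $\cN$, or in one of the classes in (R3) can change in only two cases:
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item $a_j\in(-2,2)$ is within $h$ of $0$, $2-M^{-18}$ or $2$;
\item $L_j-|\beta_j|$ is positive and within $Mh$ of $0$ or $20\lambda$.
\end{itemize}
By Lemma~\ref{lem:law} and \eqref{eq:anti}, the probability that this happens for some $j$ is $O(mM^3h)=o(1/m)$. Otherwise each $t_j^\circ$ moves by at most $h$, and every quantity in (R1)--(R4) moves by $O(mMh)\le\delta/2$.
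\end{proof}

\section{From a checkable embedding to a ZPP collapse}\label{sec:zpp}

\begin{proof}[Proof of Theorem~\ref{thm:every}]
\emph{Computing the instance.}
All deterministic quantities above, including $\EE Y$, can be computed to any inverse-polynomial accuracy in polynomial time. Indeed, $p_j^\pm$ are products of $O(\log M)$ Gaussian tail probabilities. Split each unit into the cases $\beta_j=L_j$, $\beta_j=-L_j$ and $|\beta_j|<L_j$. The remaining expectations then reduce to polynomially many integrals of Lipschitz functions of at most four clipped Gaussians, which Riemann sums approximate. The point $\zeta_j$ can be found by grid search, because $f_j^0$ is $M^{-3}$-strongly convex on $[-2,0]$.

Replace the radii by rationals within $m^{-4}$ of them. There are $O(m^3)$ inputs and $g$ is $8$-Lipschitz in each, so $\max_Xg$ changes by $O(1/m)$. Choose a rational $\tau$ within $1$ of
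\[
\EE Y+\Gamma\bigl(r-\tfrac12\bigr),
\]
with reduced denominator at least $m^4$. Then $h\le m^{-4}\le\sigma$. By Proposition~\ref{prop:max}, every $2$-regular vector gives an instance that is unsafe exactly when $\alpha(G)\ge r$. Lemma~\ref{lem:regular} now proves the first assertion.

\emph{Checking regularity.}
Given a rational parameter vector, compute the deviations in (R1)--(R4) to within one quarter of their tolerances for $c=1$, using a grid for $t$ and $t'$. Accept if every estimate is at most $3/2$ times its tolerance. This polynomial-time test accepts every $1$-regular vector, and every vector it accepts is $2$-regular.

\emph{Sampling.}
The law \eqref{eq:noise} can be sampled to inverse-polynomial total variation error in polynomial time. For $B=O(\log s)$ this is shown by \citet[Appendix C]{soltanalian2026}. In general, locate a uniform random number among the $2^{B+2}$ cumulative probabilities of one parameter by binary search. Work to $R$ bits, using the polynomial-time computability of the normal distribution function \citep{ko1991}. An error requires the number to be within $O(2^{-R})$ of a cumulative probability, so $R=B+O(\log s)$ suffices.

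\emph{The collapse.}
Independent set is NP-complete for graphs of maximum degree three \citep{garey1976}, and isolated vertices can be removed. Given such a graph, put $m=|V|^{200}$ and build $(X,\tau)$ from $(\theta_m,\sigma_m)$. Sample the perturbed parameters with total variation error at most $1/100$. Apply the regularity test, and run the assumed verifier for $100Q$ steps. If the test accepts and the verifier halts, report $\alpha(G)\ge r$ exactly when it says unsafe. Otherwise report failure.

A reported answer is always correct. By Markov's inequality and Lemma~\ref{lem:regular}, failure has probability at most $1/m+2/100$. For a computable sequence this gives $\NP=\ZPP$. For an arbitrary sequence, supply $(\theta_m,\sigma_m)$ as advice, amplify, and fix the random bits to obtain $\NP\subseteq\mathrm{P/poly}$.

Conversely, unsafety is in $\NP$ \citep{salzer2021}. If $\NP=\ZPP$, some exact verifier has polynomial expected running time on every instance.
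\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
With fan-out one, the units depend on disjoint inputs. Each term $a_j\relu(\cdot)$ is monotone in its preactivation and is maximized separately.

For the second claim, a base output weight $-1$ becomes positive with probability at most $e^{-1/(2\sigma^2)}\le1/m$. Suppose $T$ of them do. Replace each of these $T$ ReLUs by zero or by its preactivation, in all $2^T$ ways. The network is the maximum of the resulting concave functions, and each is maximized exactly by a linear program. Finally, $\EE2^T\le(1+1/m)^m\le e$.
\end{proof}

\section{Almost every fully connected base network}\label{sec:dense}

We now prove Theorem~\ref{thm:dense}. Notation is local to this section, and constants may depend on $D$, $\sigma$, $\cW$ and the polynomial bounding the widths. We sample a base network together with a box. The network alone is nearly uniform on $\cW^P$, while on the box its perturbation approximates a MAX-CUT objective.

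Let $G$ be a graph on $\{1,\dots,k\}$ with edge set $E\ne\emptyset$ and maximum cut size $\mc(G)$. By multilinearity,
\begin{equation}
q_G(x)=-\frac1{|E|}\sum_{ii'\in E}x_ix_{i'}
\qquad\text{satisfies}\qquad
\max_{[-1,1]^k}q_G=\frac{2\mc(G)}{|E|}-1.
\label{eq:cut}
\end{equation}
Put $N=k^{65}$, $d=k^{64}$ and $\eta=k^{-30}$, so that $\eta\sqrt d=k^2$. For $y\in\{-1,1\}^d$ define
\[
X_y=[-1,1]^k\times\{\eta y\}\times\{0\}^{n_0-k-d}.
\]
Until Section~\ref{sec:plant}, the base parameters are independent and uniform on $\cW$, and hats denote their unrounded perturbations. For one parameter $w$, the pair $(w,\wh w)$ has the same law as $(-w,-\wh w)$. Put $v=\EE w^2\le1$ and $\gamma=\EE[w\wh w]$. We have $\gamma>0$, because $\EE[\wh w\mid w]$ is odd and strictly increasing in $w$.

\subsection{One first-layer unit}

Let a first-layer unit have base bias $b$, base weights $w\in\RR^k$ on the free inputs, and base weights $u\in\RR^d$ on the next $d$ inputs. Its \emph{score} is
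\[
\chi(y)=-q_G(w)\,b\,\langle u,y\rangle/\sqrt d .
\]
Its perturbed preactivation is $Z=\langle\wh w,x\rangle+\wh b+\eta\langle\wh u,y\rangle$.

\begin{lemma}\label{lem:unit}
There is $\kappa_1=\Theta(k^{-4})$ such that, for all $x\in[-1,1]^k$ and all $y$,
\[
\EE[\chi(y)\relu(Z)]=\kappa_1q_G(x)+O(k^{-7}).
\]
\end{lemma}

\begin{proof}
The score is the average over edges $ii'$ of $T=w_iw_{i'}b\langle u,y\rangle/\sqrt d$. Independence and centering give $\EE T=\EE[TZ]=0$. We use the identity
\[
\relu(Z)=\frac Z2+\frac1\pi\int_0^\infty\frac{1-\cos\omega Z}{\omega^2}\,d\omega .
\]
Let $C(t)=\EE\cos(t\wh b)$ and $S(t)=\EE[b\sin(t\wh b)]$. By symmetry, $\EE e^{\mathrm it\wh b}=C(t)$ and $\EE[be^{\mathrm it\wh b}]=\mathrm iS(t)$. Factoring $\EE[Te^{\mathrm i\omega Z}]$ over the parameters gives
\[
\EE[T\relu(Z)]=-\frac1\pi\int_0^\infty\frac{R(\omega)H(\omega)}{\omega^2}\,d\omega,
\]
where
\[
R(\omega)=S(\omega x_i)S(\omega x_{i'})S(\omega)\prod_{j\ne i,i'}C(\omega x_j),
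\qquad
H(\omega)=\sqrt d\,S(\eta\omega)\,C(\eta\omega)^{d-1}.
\]
For all real $t$ we have $|C(t)|\le1$, $|S(t)|\le\min\{1,2|t|\}$, $C(t)=1+O(t^2)$ and $S(t)=\gamma t+O(|t|^3)$. Hence
\[
|R(\omega)|\le1,\qquad R(\omega)=\gamma^3\omega^3x_ix_{i'}+O(k\omega^5).
\]
Cauchy--Schwarz gives $S^2\le1-C^2$, so $H^2\le d(1-C^2)C^{2(d-1)}\le1$.

There are constants $t_0,c_1,c_2>0$, with $t_0$ rational, such that $\gamma t/2\le S(t)\le2t$ and $e^{-c_2t^2}\le C(t)\le e^{-2c_1t^2}$ on $[0,t_0]$. For $0\le\omega\le t_0/\eta$ it follows that
\[
\tfrac\gamma2k^2\omega\,e^{-c_2k^4\omega^2}\le H(\omega)\le2k^2\omega\,e^{-c_1k^4\omega^2}.
\]
Therefore
\[
\kappa_1:=\frac{\gamma^3}\pi\int_0^{t_0/\eta}\omega H(\omega)\,d\omega=\Theta(k^{-4}),
\qquad
k\int_0^{t_0/\eta}\omega^3H(\omega)\,d\omega=O(k^{-7}).
\]
The range $\omega>t_0/\eta$ contributes $O(\eta)$, since $|RH|\le1$. Thus $\EE[T\relu(Z)]=-\kappa_1x_ix_{i'}+O(k^{-7})$. Average over the edges.
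\end{proof}

\subsection{Propagation through the layers}

Let $z^l(x,y)$ be the vector of perturbed activations in layer $l$ at the input $(x,\eta y,0)$, divided by $\sqrt{n_1\cdots n_l}$. Let $\psi^1(y)$ be the vector of first-layer scores divided by $\sqrt{n_1}$. For $l\ge2$, put $\psi^l(y)=W^l\psi^{l-1}(y)/\sqrt{n_l}$, where $W^l$ is the base weight matrix of layer $l$. The vectors $\psi^l$ do not depend on the noise. Write $z=z^D$, $\psi=\psi^D$ and $\kappa=(\gamma/2)^{D-1}\kappa_1$.

\begin{lemma}\label{lem:layers}
Fix $x,y,y'$. With probability $1-e^{-\Omega(k^{23})}$,
\begin{gather*}
\|z(x,y)\|_2=O(k^2),\qquad\|\psi(y)\|_2=O(1),\qquad\|\psi(y)\|_\infty\le k^{-20},\\
\langle\psi(y),z(x,y)\rangle=\kappa q_G(x)+O(k^{-7}),\qquad
|\langle\psi(y),\psi(y')\rangle|\le|\langle y,y'\rangle|/d+O(k^{-21}).
\end{gather*}
\end{lemma}

\begin{proof}
We argue layer by layer. Condition on the earlier layers, and assume inductively the Euclidean norm bounds for them, for both $y$ and $y'$. The units of layer $l$ are then independent and identically distributed.

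The coordinates of $\sqrt{n_l}\,\psi^l$ have sub-Gaussian norm $O(1)$, and those of $\sqrt{n_l}\,z^l$ have sub-Gaussian norm $O(k^2)$. Indeed, each is dominated in absolute value by a linear form in independent, centered, bounded variables whose coefficient vector has Euclidean norm of that order. For $l=1$ this uses $|q_G(w)b|\le1$ and $\|(x,\eta y)\|_2=O(k^2)$.

Each inner product among $\psi^l(y)$, $\psi^l(y')$ and $z^l$, including each squared norm, is thus an average of $n_l\ge k^{65}$ independent products. Apply Bernstein's inequality with $t=k^{-21}$. Except with probability $e^{-\Omega(k^{23})}$, the norm bounds hold at layer $l$, and $\langle\psi^l(y),z^l\rangle$ and $\langle\psi^l(y),\psi^l(y')\rangle$ are within $O(k^{-19})$ and $O(k^{-21})$ of their conditional means.

For $l=1$, the first mean is given by Lemma~\ref{lem:unit}. The second is $v^2\,\EE[q_G(w)^2]\,\langle y,y'\rangle/d$.

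For $l\ge2$, the second mean is $v\langle\psi^{l-1}(y),\psi^{l-1}(y')\rangle$. For the first, write $\relu(Z)=Z/2+|Z|/2$. Negating all base and perturbed parameters of a unit negates its coordinate of $\psi^l$ and preserves $|Z|$. So only the linear half contributes, and the mean is exactly $\frac\gamma2\langle\psi^{l-1}(y),z^{l-1}\rangle$. Iterating gives both inner product estimates.

Finally, each coordinate of $\psi(y)$ exceeds $k^{-20}$ in absolute value with probability $e^{-\Omega(k^{25})}$, and there are $\poly(k)$ coordinates.
\end{proof}

\subsection{A nearly invisible change of the output weights}\label{sec:plant}

Put $\bar\psi(y)=\psi(y)$ if $\|\psi(y)\|_2^2\le k$ and $\|\psi(y)\|_\infty\le k^{-20}$, and put $\bar\psi(y)=0$ otherwise. The \emph{planted law} of $(\theta,y)$ is defined as follows. Draw $y$, the hidden-layer parameters and the output bias uniformly. Then draw the output weights independently, with
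\[
\PP\{a_j=a\}=\frac{1+k^{10}\bar\psi_j(y)\,a}{|\cW|}\qquad(a\in\cW).
\]
These numbers are positive, and they sum to one because $\cW=-\cW$.

\begin{lemma}\label{lem:tv}
Under the planted law, $\theta$ is within total variation distance $O(k^{-1/2})$ of uniform.
\end{lemma}

\begin{proof}
The density of $\theta$ with respect to the uniform law is $\mathcal L=\EE_y\prod_j(1+k^{10}\bar\psi_j(y)a_j)$. With $y'$ an independent copy of $y$, integrating over uniform output weights gives
\[
\EE\mathcal L^2=\EE\prod_j\bigl(1+vk^{20}\bar\psi_j(y)\bar\psi_j(y')\bigr)
\le\EE\exp\bigl(k^{20}|\langle\bar\psi(y),\bar\psi(y')\rangle|\bigr).
\]
The exponent never exceeds $k^{21}$. By bounded differences, $|\langle y,y'\rangle|/d\le k^{-21}$ except with probability $2e^{-k^{22}/2}$. By Lemma~\ref{lem:layers}, the exponent is therefore $O(1/k)$ except with probability $e^{-\Omega(k^{22})}$. Hence $\EE\mathcal L^2=1+O(1/k)$, and Cauchy--Schwarz gives $\EE|\mathcal L-1|=O(k^{-1/2})$.
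\end{proof}

\begin{lemma}\label{lem:signal}
Let $\Lambda=\sqrt{n_1\cdots n_D}\,k^{10}\gamma\kappa$. With probability $1-e^{-\Omega(k^2)}$ over the planted law and the noise,
\[
g_{\wh\theta}(x,\eta y,0)=\Lambda\bigl(q_G(x)+O(k^{-3})\bigr)\qquad\text{for all }x\in[-1,1]^k .
\]
\end{lemma}

\begin{proof}
Fix $x$. Condition on $y$ and on the base and perturbed hidden parameters, and assume the event of Lemma~\ref{lem:layers}. Then $\bar\psi(y)=\psi(y)$ for large $k$. The perturbed output weights are independent, lie in $[-2,2]$, and have means $k^{10}\gamma\psi_j(y)$. Since $\|z\|_2=O(k^2)$, bounded differences with deviation $k^3$ gives
\[
\langle\wh a,z\rangle=k^{10}\gamma\kappa\,q_G(x)+O(k^3)
\]
except with probability $e^{-\Omega(k^2)}$. Here $k^{10}\gamma\kappa=\Theta(k^6)$, and the network output is $\sqrt{n_1\cdots n_D}\langle\wh a,z\rangle+O(1)$. This proves the estimate at $x$.

Both sides are $\poly(k)$-Lipschitz in $x$, because the depth is fixed and the weights are bounded. A union bound over a grid of $e^{O(k\log k)}$ points completes the proof.
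\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Deciding whether $\mc(G)\ge r$, for $1\le r\le|E|$, is NP-complete \citep{garey1976}. Numerical integration approximates $\Lambda$ in polynomial time. Choose a rational $\tau$ within $\Lambda k^{-3}$ of $\Lambda((2r-1)/|E|-1)$. Rounding the parameters changes the output on $[-1,1]^{n_0}$ by at most $\poly(k)\,h$. Give $\tau$ a sufficiently large polynomial denominator that this change is at most $1$ and $h\le\sigma$. By \eqref{eq:cut} and Lemma~\ref{lem:signal}, and since $1/|E|\ge2/k^2$, the instance $(\wt\theta,X_y,\tau)$ has the correct label with probability $1-o(1)$.

A trial samples $(\theta,y)$ and $\wt\theta$ in polynomial time, with total variation error $o(1)$, and runs $A$ for $2Q$ steps. By Lemma~\ref{lem:tv}, $A$ meets the bound $Q$ at $(\theta,\sigma)$ with probability at least $c_\star-o(1)$. Given $(\theta,y)$, the perturbation has the law \eqref{eq:noise}. Markov's inequality therefore shows that a trial returns an answer with probability at least $c_\star/2-o(1)$. It returns a wrong answer to the cut question with probability $o(1)$. Run $\lceil10/c_\star\rceil$ independent trials and output the first answer obtained. For large $k$ this succeeds with probability greater than $2/3$.
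\end{proof}

\section{Related work}

\paragraph{Exact ReLU verification.}
Worst-case hardness is due to \citet{katz2017} and \citet{salzer2021}. \citet{froese2025} prove it for shallow networks on any input domain containing an open set, and \citet{froese2026} prove hardness parameterized by the input dimension. \citet{wurm2026} classifies problems in which uncertain parameters are quantified adversarially. In these works the reduction chooses the weights.

\paragraph{Smoothed hardness.}
The closest work is \citet{soltanalian2026}. We take from it the model and the scheme of sampling the noise and truncating the verifier. Its transfer theorem bounds the distance between the perturbed and base functions, so it needs the base instance to be hard already. Appendix~\ref{app:unit} starts from the two-ReLU cut gadget in that paper's Remark~5, which is related there to \citet{froese2025}. \citet{daniely2023} prove hardness of \emph{learning} networks with smoothed parameters.

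\paragraph{Fixed structures and programmable networks.}
Hardness for a structure fixed in advance is familiar from decoding with preprocessing \citep{bruck1990} and from universal factor graphs \citep{feige2012}. Using fixed inputs as biases is an idea from adversarial reprogramming \citep{elsayed2019}, analyzed for random shallow networks by \citet{englert2022}. \citet{williams2024} prove universal approximation with random weights and chosen biases. There the program or the biases are chosen for the realized weights. Our box must be fixed before a perturbation that can be as large as the weights themselves.

\paragraph{Undetectable planting.}
Lemma~\ref{lem:tv} uses the standard second-moment method for comparing a planted law with a null law. \citet{bogdanov2026} use this method to hide a sign vector in a Gaussian layer as a statistically undetectable backdoor. Computationally undetectable backdoors were constructed by \citet{goldwasser2022}. In Section~\ref{sec:dense}, the hidden sign vector selects a box that carries an NP-hard objective, and that objective survives fresh noise in every layer.

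\section{Limitations and conclusion}

The results are asymptotic. The exponents were not optimized, and the theorems give no information at practical network sizes. The boxes in Theorems~\ref{thm:every} and~\ref{thm:dense} are adversarial and have very unequal side lengths. Their pinned coordinates can be widened to inverse-polynomial intervals by Lipschitz continuity, but we prove nothing analogous for $\ell_\infty$ balls around typical data.

Theorem~\ref{thm:every} concerns the sparse architecture $\cH_m$, and its proof uses the atoms that clipping creates at $\pm2$. We do not know whether it holds for unclipped Gaussian noise. The proofs of Theorems~\ref{thm:dense} and~\ref{thm:unit} do not use these atoms. Theorem~\ref{thm:dense} leaves room for a vanishing fraction of easy fully connected networks, and that fraction could contain trained networks.

Subject to these restrictions, smoothed hardness of verification requires neither specially designed weights nor small noise. On $\cH_m$, no rule for choosing the base parameters avoids it once the noise is a sufficiently large multiple of $1/\sqrt{\ln m}$.

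\appendix

\section{The unit box at every fixed noise level}\label{app:unit}

We prove Theorem~\ref{thm:unit}. Let $w,w',b$ be independent unrounded perturbations of $1,1,0$, and let $\mu=\EE w>0$. The pair of units $\relu(x-x')+\relu(x'-x)$ has perturbed mean
\[
H(x,x')=\mu\,\EE|wx-w'x'+b|,
\]
which is convex and symmetric. The pair $\relu(-x)-\relu(x)$ has perturbed mean $-\mu^2x$. Jensen's inequality gives $\rho:=(H(1,1)-H(0,0))/(2\mu^2)\ge0$. The convex function
\[
H^*(x,x')=H(x,x')-\rho\mu^2(x+x')
\]
equals $c_0:=H(0,0)$ at $(0,0)$ and $(1,1)$. It equals $c_0+\Delta$ at $(0,1)$ and $(1,0)$, where
\[
2\Delta/\mu=2\EE|w+b|-\EE|b|-\EE|w-w'+b|.
\]

We claim that $\Delta>0$. Let $Z$ be standard Gaussian. Since $\sigma\le1$, clipping changes $w+b$ in $L^1$ by at most
\[
\sigma\bigl(\EE(Z-1)^++\EE(Z-3)^++2\EE(Z-2)^+\bigr)<0.11\sigma .
\]
Also $\EE|1+\sqrt2\sigma Z|\ge\sigma\EE|1+\sqrt2Z|>1.39\sigma$. Hence $\EE|w+b|>1.28\sigma$. On the other hand, $\EE|b|<0.8\sigma$, and $\EE|w-w'+b|\le\sqrt3\sigma$ because clipping does not increase variance. Since $2.56>0.8+\sqrt3$, the claim follows.

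There are constants $c_1>c_2$ for which it is NP-hard to distinguish multigraphs with $\mc(G)\ge c_1|E|$ from those with $\mc(G)\le c_2|E|$ \citep{hastad2001}. By convexity,
\[
\max_{x\in[0,1]^V}\sum_{ii'\in E}H^*(x_i,x_{i'})=c_0|E|+\Delta\mc(G).
\]
For each edge $e$, use $K$ copies of the first pair of units, and $\lfloor\rho K\rfloor$ copies of the second pair at each endpoint. Let $g_e$ be the sum of these units after the perturbation \eqref{eq:noise}, and let
\[
\mathrm{err}_e=\sup_{[0,1]^2}|g_e/K-H^*|.
\]
The units are uniformly bounded and Lipschitz. The law of large numbers on a finite grid therefore gives $\EE\,\mathrm{err}_e\to0$ as $K\to\infty$ and $h\to0$.

Put $\Delta'=\Delta(c_1-c_2)$. Fix constants $K$ and $h_0\le\sigma$ such that $\EE\,\mathrm{err}_e\le\Delta'/100$ whenever $h\le h_0$. Choose $\tau$ within $1$ of $K|E|(c_0+\Delta(c_1+c_2)/2)$, with a constant denominator large enough to force $h\le h_0$. After isolated vertices are removed, $s=\Theta(|E|)$ and $B=O(\log s)$.

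By Markov's inequality, $\sum_e\mathrm{err}_e\le\Delta'|E|/10$ with probability at least $9/10$. The label is correct whenever $\sum_e\mathrm{err}_e\le\Delta'|E|/4$ and $|E|$ is large, because the margin is $K\Delta'|E|/2$ and the output bias has magnitude at most $2$. Evaluating each $g_e$ on a fixed fine grid gives a test that accepts under the first inequality, and accepts only under the second. The truncation argument of Section~\ref{sec:zpp} now gives $\NP=\ZPP$, and the converse is as in that section. \qed

Fan-in two cannot be lowered. With fan-in one, the network is a sum of univariate piecewise-linear functions, and these can be maximized separately.

\end{document}
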